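# A Constant-Factor Minimax Law for Bounded Networked Decisions: Latency, Cuts, and Matched Ages

Claude

*Autonomous unpublished manuscript*

## Abstract

News reaches different parts of a network at different times, so agents who act on it promptly may no longer act together. How much must this cost, and which observations should the agents use? We consider a shared cost that is a sum of bounded terms, each depending arbitrarily on the finite-valued states and actions of a group of agents. Latencies are symmetric and obey the triangle inequality. Node states are exogenous, independent, and stationary, with given bounds on their rates of change. On every such network, we determine the regret of the best causal rule, in the worst case over costs and environments, within a factor of 120. The answer is an explicit cut quantity. The upper bound is attained when each agent uses one reading of each source, delayed so that tightly coupled agents use readings of similar age. With Poisson changes, two windows of change logs suffice to choose the ages, with the same guarantee in expectation. If each term involves at most $q$ agents, the rule tolerates arbitrary dependence among states at a further factor $q+1$. On bounded-degree graphs with uniform latencies, cost bounds, and rates, synchronized snapshots are minimax optimal up to a factor depending on the degree. With unequal cost bounds they can lose an unbounded factor. The general lower bound uses large action sets; on grids, binary decisions suffice.

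## 1. Introduction

Transmitters choose channels, servers accept jobs, and replicas decide which version of a record to serve. These decisions are discrete and coupled, and the conditions behind them change while reports are in transit. Moeller and Krishnamachari [1] ask how far an agent should look in such a network. They answer for quadratic costs, a common coherence time, and synchronized snapshots, in which all of an agent's readings have the same age. They leave aside discrete decisions, unequal rates, and architectures with memory or mixed ages. A basic question therefore remains: what can any architecture achieve, and how close do snapshots come?

**A three-agent example.** Agents 1, 2, and 3 lie on a line, one time unit apart. Agent 1 senses and plays a bit that flips at a small rate $1/T$. A mismatch between agents 1 and 2 costs 1 per unit time. A mismatch between agents 2 and 3 costs $W\gg1$.

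If everyone plays the newest available reading, each flip causes one time unit of each mismatch. The loss rate is about $(1+W)/T$. Now let agent 2 hold its reading for one extra time unit. Agents 2 and 3 then switch together, and the loss rate falls to about $2/T$. The loss depends on the *difference* between the ages used by interacting agents.

We prove that this mechanism determines the worst-case cost of latency on every network, up to a constant factor. Let the cost term of group $e$ range over $[0,c_e]$, and let source $k$ change at rate at most $1/T_k$. Suppose agent $j$ reads source $k$ at age $a_{kj}$. This age must be at least the latency $\tau(k,j)$, and we require $a_{kk}=0$. Define

$$
\Phi=\min_a\ \sum_e c_e\min\Big\{1,\ \sum_k\frac{\max_{j\in e}a_{kj}-\min_{j\in e}a_{kj}}{T_k}\Big\}. \tag{1}
$$

The paper answers three questions.

1. **What does latency cost?** For independent stationary sources, the worst-case regret of the best causal rule lies between $\Phi/120$ and $\Phi$. The constant does not depend on network size, group sizes, latencies, cost bounds, or rates. The lower bound covers randomized rules that use the entire available history.

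2. **Which observations should an agent use?** Some cost terms are given up permanently. The ages then come from nested minimum cuts around each source. The design does not depend on the cost functions beyond their groups and bounds. For Poisson changes it can be made without knowing the rates.

3. **When are synchronized snapshots enough?** On uniform bounded-degree graphs they attain the minimax order. On a large grid with hop latency $\delta$, regret per node has order $\sqrt{\delta/T}$, attained at a radius of order $\sqrt{T/\delta}$. With unequal cost bounds, mixed ages can be necessary.

The setting is the team theory of Marschak and Radner [2]. The closest geometric result we know is that of Hutchcroft, Rospuskova, and Tamuz [3], who connect one-shot local coordination to partitions with small boundary. In a changing environment, the groups that act together may reorganize according to which nodes have just changed. Our main technical step, Theorem 2, shows that even perfect reorganization gains only a constant factor over one fixed architecture.

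Section 2 gives the model, Section 3 proves the law, and Section 4 applies it to snapshots. Sections 5 and 6 cover earlier work and limitations. The appendices contain supporting calculations.

## 2. Model and observations

### 2.1 The decision and its stakes

Let $V$ be a set of $n$ agents and $E$ a finite family of nonempty subsets of $V$, called *terms*. Term $e$ has a *stake* $c_e\ge0$. A decision problem gives each agent finite state and action sets and specifies a cost

$$
f(x,\theta)=\sum_{e\in E}f_e(x_e,\theta_e),\qquad 0\le f_e\le c_e .
$$

Here $x_e$ and $\theta_e$ are the actions and states of the agents in $e$. The functions $f_e$ are otherwise arbitrary.

For $F\subseteq E$, write $c(F)=\sum_{e\in F}c_e$. For $U\subseteq V$, let $\partial U$ be the set of terms meeting both $U$ and its complement. A partition $P$ of $V$ *cuts* a term if no block contains it. We write $c(P)$ for the total stake cut and $P(i)$ for the block containing $i$.

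### 2.2 What each agent can know

The latency $\tau(i,j)\in[0,\infty)$ is symmetric, obeys the triangle inequality, and has $\tau(i,i)=0$. It need not be related to $E$. Put

$$
B(i,s)=\{j:\tau(i,j)\le s\},\qquad \Delta=\max_{i,j}\tau(i,j).
$$

Diameters are measured in $\tau$.

The state process $(\theta_t)_{t\in\mathbb R}$ is unaffected by actions. A rule is *causal* if the action $u_{j,t}$ is a measurable function of

$$
\big(\theta_{k,s}:k\in V,\ s\le t-\tau(k,j)\big)
$$

and of a shared random seed independent of the states. This includes every protocol that respects the latencies, whatever its bandwidth or memory.

### 2.3 How fast the state changes

Each node has a *change profile* $m_i:[0,\infty)\to[0,\infty)$ that is continuous, concave, and nondecreasing, with $m_i(0)=0$. An environment must satisfy

$$
\Pr(\theta_{i,t}\ne\theta_{i,t+s})\le m_i(s)\qquad(t\in\mathbb R,\ s\ge0). \tag{2}
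$$

The main case is the linear profile $m_i(s)=s/T_i$. It covers a state redrawn at Poisson rate $1/T_i$. A centered numerical state of this kind has the exponentially decaying conditional mean assumed in [1]. The profile $\sqrt{s/T_i}$ covers the sign of a centered Ornstein–Uhlenbeck process with coherence time $T_i$.

We call an environment *independent* if its $n$ node processes are independent and stationary. A *network* is the tuple $(V,\tau,E,c,m)$.

### 2.4 Worst-case regret

The regret of a rule at time $t$ is $\mathbb E[f(u_t,\theta_t)-\min_xf(x,\theta_t)]$. For a given network, define

$$
R^\star=\sup_{\substack{\text{decision problems,}\\ \text{independent environments}}}\ \inf_{\text{causal rules}}\ \mathbb E\Big[f(u_0,\theta_0)-\min_xf(x,\theta_0)\Big].
$$

The rule may be tailored to both the cost and the law of the environment.

## 3. How latency and coordination combine

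Suppose the team gives up the terms in $F\subseteq E$. News of age $s$ from node $i$ can be used only inside $B(i,s)$. The least remaining stake disturbed when a group containing $i$ acts on that news is

$$
\varphi_i^F(s)=\min\{c(\partial U\setminus F):i\in U\subseteq B(i,s)\}.
$$

This is a nonincreasing, right-continuous step function that vanishes for $s\ge\Delta$. Define

$$
\boxed{\ \Phi(F)=c(F)+\sum_{i\in V}\int_0^\Delta\varphi_i^F(s)\,dm_i(s),\qquad \Phi=\min_{F\subseteq E}\Phi(F).\ } \tag{3}
$$

The first part pays for limited scope and the second for delay. Section 3.1 shows that (3) equals (1) for linear profiles.

**Theorem 1 (Minimax law).** *Let $\gamma=1$ if all profiles are linear, and $\gamma=4$ otherwise. Every network satisfies*

$$
\boxed{\ \frac{\Phi}{120}\le R^\star\le\gamma\,\Phi .\ }
$$

*The upper bound is achieved at all times by a rule in which each agent uses at most one reading of each source, at an age determined by the network alone. In addition:*

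*(a) If every term has at most $q$ agents, the same rule has regret at most $(q+1)\gamma\Phi$ in every environment satisfying (2), without independence or stationarity.*

*(b) $R^\star\ge e^{-\Lambda}\Phi$, where $\Lambda=\sum_i m_i(\Delta)$. For linear profiles, the law is therefore asymptotically exact as $\Lambda\to0$.*

The proof occupies the next three subsections.

### 3.1 Ages that attain the bound

**Lemma 1 (Nested cuts).** *Fix $F$ and a source $k$. There are ages $a_{kj}\in[\tau(k,j),\Delta]$, with $a_{kk}=0$, such that $U_k(s)=\{j:a_{kj}\le s\}$ attains $\varphi_k^F(s)$ for every $s\ge0$.*

*Proof.* The cut function $b(U)=c(\partial U\setminus F)$ is submodular. Let $U$ and $U'$ be minimizers at $s\le s'$. The set $U\cap U'$ is feasible at $s$, so

$$
b(U\cup U')\le b(U)+b(U')-b(U\cap U')\le b(U').
$$

Hence $U\cup U'$ is a minimizer at $s'$. Each $s$ therefore has a largest minimizer $U_k(s)$, and these sets increase with $s$. They depend on $s$ only through $B(k,s)$, and $U_k(\Delta)=V$. Set $a_{kj}=\min\{s:j\in U_k(s)\}$. ∎

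For any ages with $a_{kj}\ge\tau(k,j)$ and $a_{kk}=0$,

$$
\sum_{e\notin F}c_e\Big(\max_{j\in e}a_{kj}-\min_{j\in e}a_{kj}\Big)
=\int_0^\infty c\big(\partial\{j:a_{kj}\le s\}\setminus F\big)\,ds
\ \ge\int_0^\Delta\varphi_k^F(s)\,ds. \tag{4}
$$

The ages of Lemma 1 give equality. Divide by $T_k$, sum over $k$, add $c(F)$, and minimize over $F$ and $a$. This shows that (1) and (3) agree.

**The matched-age rule.** Given $F$, take the ages of Lemma 1. For nonlinear profiles, round them upward as in Appendix A.1. Fix a minimizer $x^F(\theta)$ of $f^F=\sum_{e\notin F}f_e$ for each $\theta$. Agent $j$ forms a view and acts as if it were the current state:

$$
\hat\theta^{\,j}=(\theta_{k,t-a_{kj}})_{k\in V},\qquad u_{j,t}=x^F_j(\hat\theta^{\,j}).
$$

The minimizer can be chosen separately on each connected component of $(V,E\setminus F)$. An agent then needs readings only from its own component.

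**Proposition 1 (Regret of matched ages).** *In an independent environment this rule has regret at most $\gamma\Phi(F)$. If terms have at most $q$ agents, its regret in any environment satisfying (2) is at most $(q+1)\gamma\Phi(F)$.*

*Proof.* Let $I$ be the set of terms outside $F$ whose agents do not all have the same view. We first show that

$$
\mathbb E\,c(I)\le\gamma\sum_k\int_0^\Delta\varphi_k^F\,dm_k. \tag{5}
$$

For a linear profile, sort the ages at which the members of $e$ read source $k$, and apply (2) to consecutive ages. The readings disagree with probability at most $(\max_{j\in e}a_{kj}-\min_{j\in e}a_{kj})/T_k$. A union bound over $k$ and equality in (4) give (5). Appendix A.1 treats the other profiles.

Each agent's view contains its own current state. If all members of $e$ share a view, that view therefore agrees with $\theta_t$ on $e$. For $e\notin F$ and any fixed $j\in e$, it follows that

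$$
f_e(u_t,\theta_t)\le f_e\big(x^F(\hat\theta^{\,j}),\hat\theta^{\,j}\big)+c_e\mathbf 1\{e\in I\}.
$$

In an independent environment, $\hat\theta^{\,j}$ has the same law as $\theta_t$. Taking expectations and summing gives

$$
\mathbb Ef(u_t,\theta_t)\le c(F)+\mathbb E\min_xf^F(x,\theta_t)+\mathbb E\,c(I).
$$

Since $f^F\le f$, the first claim follows from (5).

For the second claim, partition the agents by their views, and let $x^\star$ minimize $f(\cdot,\theta_t)$. Consider a block $Z$ with view $\hat\theta$. On $Z$ we have $\hat\theta=\theta_t$ and $u_t=x^F(\hat\theta)$. Replacing the $Z$-coordinates of $x^F(\hat\theta)$ by those of $x^\star$ cannot reduce $f^F(\cdot,\hat\theta)$. Thus

$$
\sum_{e\subseteq Z,\ e\notin F}\big[f_e(u_t,\theta_t)-f_e(x^\star,\theta_t)\big]\le c(\partial Z\setminus F).
$$

The right sides sum to at most $q\,c(I)$ over all blocks. The remaining terms lie in $F\cup I$. The excess cost is therefore at most $c(F)+(q+1)c(I)$ on every sample path. Now use (5). ∎

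### 3.2 A decision that forces the loss

Let $A_1,\dots,A_n$ be independent, with values in $(0,\infty]$ and $\Pr(A_i>s)=e^{-m_i(s)}$. Think of $A_i$ as the time since node $i$ last changed. Define

$$
\Psi=\mathbb E\,\min\{c(P):P(i)\subseteq B(i,A_i)\text{ for all }i\}. \tag{6}
$$

This is the cost to a planner who sees all change times and then forms groups whose members have heard each other's latest news.

**Proposition 2 (Replication bound).** $R^\star\ge\Psi$.

*Proof.* Give the nodes independent stationary refresh times such that the time since the last refresh at $i$ has the law of $A_i$. Poisson processes do this for linear profiles, and Appendix A.2 does it in general. At each refresh, draw a new state uniformly from $\{1,\dots,N\}$. Condition (2) holds because $1-e^{-m_i}\le m_i$.

Each action is a replica of the whole state: $x_j\in\{1,\dots,N\}^V$. Set $f_e=0$ if all members of $e$ hold the same replica and it is correct on $e$. Otherwise set $f_e=c_e$. The full-information cost is zero.

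Fix a causal rule and consider time 0. Condition on all refresh times. If $A_k<\tau(k,j)$, then $\theta_{k,0}$ is uniform and independent of everything agent $j$ knows. Hence, outside an event of probability at most $n^2/N$,

$$
u_j(k)=\theta_{k,0}\quad\Longrightarrow\quad\tau(k,j)\le A_k\qquad\text{for all }j,k. \tag{7}
$$

Group the agents satisfying $u_j(j)=\theta_{j,0}$ by their actions, and make all other agents singletons. Every term cut by this partition incurs its full stake. When (7) holds, the partition is feasible in (6). The regret is thus at least $\Psi-c(E)n^2/N$. Let $N\to\infty$. ∎

### 3.3 Why one fixed architecture is enough

The planner in (6) chooses a new partition for each outcome and pays once for a term that serves many changes. In (3), the set $F$ is fixed and each change pays separately.

**Theorem 2 (Adaptation gains only a constant factor).** *Every network satisfies $\Phi\le120\,\Psi$.*

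We build $F$ from a random sample of changes, then show that it also serves changes absent from the sample. The first step compresses a random partition into a single one.

**Lemma 2 (Quantile rounding).** *Let $\mathcal P$ be a random partition of $V$ and let $0<\kappa\le1$. There is a partition $Q$ with $c(Q)\le(2/\kappa)\,\mathbb Ec(\mathcal P)$ such that, for every $v$ and $D$,*

$$
\Pr\big(\operatorname{diam}\mathcal P(v)\le D\big)\ge\kappa\quad\Longrightarrow\quad\operatorname{diam}Q(v)\le D. \tag{8}
$$

*Proof.* Write $\mathcal P=P_\xi$ with $\xi$ uniform on $[0,1]$. For each $v$, order $[0,1]$ lexicographically by $(\operatorname{diam}P_\xi(v),\xi)$. Let $S_v$ be an initial segment of measure $\kappa$ in this order.

Draw independent uniform points $\xi_1,\xi_2,\dots$, and let $\nu(v)$ be the first index whose point lies in $S_v$. Label $v$ by the pair $(\nu(v),P_{\xi_{\nu(v)}}(v))$, and let $Q$ group equal labels. Then $Q(v)\subseteq P_{\xi_{\nu(v)}}(v)$. Under the hypothesis of (8), $S_v$ lies in $\{\xi:\operatorname{diam}P_\xi(v)\le D\}$ up to a null set. So (8) holds almost surely.

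Fix a term $e$. Let $C$ be the set of $\xi$ for which $P_\xi$ cuts $e$, and let $\ell$ be its measure. Outside $C$, all members of $e$ share a block, so their orders coincide there. The sets $S_v\setminus C$, for $v\in e$, are therefore nested, with measures in $[\kappa-\ell,\kappa]$.

Let $S$ be the smallest of these sets and put $S^+=\bigcup_{v\in e}S_v$. Then $S^+\setminus S$ has measure at most $2\ell$, while $S^+$ has measure at least $\kappa$. If the first point to land in $S^+$ lands in $S$, all members of $e$ receive the same label. Hence $Q$ cuts $e$ with probability at most $2\ell/\kappa$. Sum over terms and choose an outcome satisfying (8) whose cost is at most the mean. ∎

A *demand* is a pair $z=(i,s)\in V\times[0,\Delta]$. A partition *respects* it if $P(i)\subseteq B(i,s)$. For a finite set $Y$ of demands, let $P_Y$ be a cheapest partition respecting all of them, with ties broken by a fixed order on partitions. The partition into singletons is always feasible.

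Given a finite set $X$ of demands, construct $F(X)$ as follows.

1. Color each demand red or blue by an independent fair coin. Put $\mathcal P=P_Y$, where $Y$ is the red set.
2. Let $\ell_e(X)=\Pr(\mathcal P\text{ cuts }e)$ and $J(X)=\sum_ec_e\ell_e(X)$.
3. Let $Q(X)$ be a partition given by Lemma 2 with $\kappa=1/20$, chosen as a function of the law of $\mathcal P$.
4. Let $F(X)$ consist of the terms cut by $Q(X)$ and the terms with $\ell_e(X)\ge1/20$.

The set $F(X)$ depends only on how many demands have each of the finitely many types $(i,B(i,s))$, so it is measurable. Its cost satisfies

$$
c(F(X))\le40J(X)+20J(X)=60J(X). \tag{9}
$$

**Lemma 3 (Leave-one-out bound).** *For every finite set $X$ of demands,*

$$
\sum_{z=(i,s)\in X}\varphi_i^{F(X\setminus z)}(2s)\le60\,J(X).
$$

*Proof.* Write $\ell_e=\ell_e(X)$, and let $\mathcal P$ be the random partition built from $X$. The random partition built from $X\setminus z$ has the law of $\mathcal P$ conditioned on $z$ being blue.

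Call $z=(i,s)$ *exposed* if

$$
\Pr\big(\operatorname{diam}\mathcal P(i)\le2s\ \big|\ z\text{ blue}\big)<\tfrac1{20}.
$$

If $z$ is not exposed, (8) shows that the block of $i$ in $Q(X\setminus z)$ lies in $B(i,2s)$. Its boundary belongs to $F(X\setminus z)$, so $z$ contributes zero.

*Step 1: exposed demands are far apart.* Let $\rho(u,v)$ be the probability that $\mathcal P$ separates $u$ and $v$. This is a pseudometric, and $\rho(u,v)\le\ell_e$ whenever $u,v\in e$.

Take distinct exposed demands $z=(i,s)$ and $z'=(i',s')$ with $s'\le s$. With probability $1/4$, $z$ is blue and $z'$ is red. If also $i$ and $i'$ share a block, that block lies in $B(i',s')$ and has diameter at most $2s$. Because $z$ is exposed, this combined event has probability less than $1/40$. Therefore

$$
\rho(i,i')>\tfrac14-\tfrac1{40}=0.225. \tag{10}
$$

*Step 2: a cut for each exposed demand.* For exposed $z=(i,s)$, draw $r$ uniformly from $[0,1/60]$ and put $U_z=\{v:\rho(i,v)\le r\}$. A node outside $B(i,s)$ is separated from $i$ whenever $z$ is red, so its $\rho$-distance from $i$ is at least $1/2$. Thus $i\in U_z\subseteq B(i,s)$. With $p_{z,e}=\Pr_r(e\in\partial U_z)$, we get

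$$
\varphi_i^{F(X\setminus z)}(2s)\le\sum_{e\notin F(X\setminus z)}c_e\,p_{z,e}.
$$

It remains to show, for each term $e$, that

$$
\sum_{\substack{z\text{ exposed}\\ e\notin F(X\setminus z)}}p_{z,e}\le60\,\ell_e. \tag{11}
$$

*Step 3: terms with $\ell_e\le0.19$.* If $p_{z,e}>0$, some member of $e$ is within $\rho$-distance $1/60$ of the node of $z$. Two such demands would have nodes within $1/30+0.19<0.225$ of each other, contradicting (10). So at most one demand contributes. The function $\rho(i,\cdot)$ varies by at most $\ell_e$ on $e$, so its contribution is at most $60\ell_e$.

*Step 4: terms with $\ell_e>0.19$.* Let $\chi$ be the indicator that $\mathcal P$ cuts $e$. Let $\sigma_z$ be $+1$ if $z$ is red and $-1$ if it is blue. If $e\notin F(X\setminus z)$, then $\mathbb E[\chi\mid z\text{ blue}]<0.05$. Hence

$$
\mathbb E[\chi\sigma_z]=\ell_e-\mathbb E[\chi\mid z\text{ blue}]>0.14 .
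$$

The signs $\sigma_z$ are orthonormal, so Bessel's inequality gives $\sum_z\mathbb E[\chi\sigma_z]^2\le\mathbb E\chi^2=\ell_e$. At most $\ell_e/0.14^2<60\ell_e$ demands therefore appear in (11), and each contributes at most 1. ∎

*Proof of Theorem 2.* Let $\mu$ be the finite atomless measure on demands with $\mu(\{i\}\times[0,s])=m_i(s)$. In a Poisson process $Y$ with intensity $\mu$, node $i$ has no demand in $[0,s]$ with probability $e^{-m_i(s)}$, independently across nodes. Only the smallest demand at each node matters, and ages above $\Delta$ impose no constraint in (6). Hence

$$
\Psi=\mathbb E\,c(P_Y). \tag{12}
$$

Let $X$ be Poisson with intensity $2\mu$. We use two standard facts [4, Chs. 4–5]. First, the red points of $X$ form a Poisson process with intensity $\mu$, so $\mathbb EJ(X)=\Psi$. Second, Mecke's formula states that for measurable $h\ge0$,

$$
\mathbb E\sum_{z\in X}h(z,X\setminus z)=2\int\mathbb E\,h(z,X)\,\mu(dz).
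$$

Applied to Lemma 3, these give

$$
\mathbb E\sum_i\int_0^\Delta\varphi_i^{F(X)}(2s)\,dm_i(s)\le30\Psi .
$$

Each $\varphi_i^F$ is a nonnegative combination of indicators of intervals $[0,D)$ with $D\le\Delta$. Concavity gives $m_i(D)\le2m_i(D/2)$. Replacing $2s$ by $s$ therefore at most doubles the integral. Together with (9),

$$
\Phi\le\mathbb E\,\Phi(F(X))\le60\Psi+60\Psi=120\Psi. \tag{13}
$$

∎

*Proof of Theorem 1.* Proposition 1, with a minimizing $F$, gives the upper bound and (a). Proposition 2 and Theorem 2 give the lower bound.

For (b), retain in (12) only the outcomes where $Y$ is a single demand $(i,s)$. These have measure $e^{-\Lambda}\mu$ and cost at least $\varphi_i^\varnothing(s)$. Thus $R^\star\ge\Psi\ge e^{-\Lambda}\Phi(\varnothing)\ge e^{-\Lambda}\Phi$. ∎

### 3.4 Unknown rates

The construction of $F(X)$ never refers to the profiles. It can therefore be run on observed data.

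**Corollary 1 (Two windows suffice).** *Suppose the nodes independently redraw their states from fixed distributions, at Poisson times of unknown rates $1/T_i$. Suppose the redraw times are logged and shared for two consecutive windows of length $\Delta$. From this log, the latencies, and the terms and their stakes, the agents can choose $F$ and the ages of a matched-age rule. At every time at least $\Delta$ after the second window, this rule has expected regret at most $120R^\star$ for every decision problem. Here $R^\star$ is taken for the profiles $s/T_i$, and the expectation includes the log.*

*Proof.* Record a redraw at node $i$, occurring $s$ before the end of its window, as the demand $(i,s)$. The resulting set $X$ is Poisson with intensity $2\mu$. Every agent knows it after a further time $\Delta$. The ages of Lemma 1 for $F(X)$ use no rates. The state process from the end of the second window onward is independent of $X$. By Proposition 1, (13), and Proposition 2, the expected regret is at most $\mathbb E\Phi(F(X))\le120\Psi\le120R^\star$. ∎

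## 4. Choosing a snapshot radius

### 4.1 When are synchronized snapshots enough?

Call a network *uniform* if:

- its terms are the edges of a connected graph with $n\ge2$ and maximum degree $d$;
- all stakes equal 1;
- latency is $\delta>0$ times hop distance; and
- all nodes have the same profile $m$.

For such a network, put

$$
\Gamma=\min_P\Big[c(P)+\sum_i m\big(\operatorname{diam}P(i)\big)\Big].
$$

For an integer $r\ge0$, let $\eta(r)$ be the least value of $c(P)/n$ over partitions whose blocks have hop diameter at most $r$.

**Theorem 3 (Snapshots on uniform networks).** *On a uniform network, $R^\star\ge\Gamma/240$. There is a rule in which each agent uses one synchronized snapshot, with regret at most $2d\,\Gamma$ in every environment satisfying (2).*

*If the graph is vertex-transitive, then*

$$
\boxed{\ \frac{g}{480}\le\frac{R^\star}{n}\le2d\,g,\qquad g=\min_{r}\big[\eta(r)+m(\delta r)\big],\ }
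$$

*and the upper bound is achieved with a common radius $r$ and common age $\delta r$.*

*Proof.* Given $F$, let $P$ be the partition into components of $(V,E\setminus F)$, so that $c(P)\le c(F)$. Write $D_i=\operatorname{diam}P(i)$. If $s<D_i/2$, the connected set $P(i)$ is not contained in $B(i,s)$. Hence $\varphi_i^F(s)\ge1$, and

$$
\int\varphi_i^F\,dm\ge m(D_i/2)\ge m(D_i)/2 .
$$

Thus $\Phi\ge\Gamma/2$, and Theorem 1 gives the lower bound.

For the upper bound, fix a partition $P$. Each block $C$ minimizes its internal terms using its states at time $t-\operatorname{diam}C$. Suppose $M$ internal edges in total have an endpoint whose current state differs from its snapshot. For every joint action, the current and snapshot internal costs then differ by at most $M$. The excess cost is at most $c(P)+2M$, and $\mathbb EM\le d\sum_im(\operatorname{diam}P(i))$.

Now suppose the graph is vertex-transitive. Some block $C$ of a partition attaining $\Gamma$, with hop diameter $r$, satisfies

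$$
\frac{|\partial C|}{2|C|}+m(\delta r)\le\frac\Gamma n. \tag{14}
$$

Take images of $C$ under independent uniformly random automorphisms, and assign each node to the first image containing it. A node lies in a given image with probability $|C|/n$. An edge is therefore cut with probability at most $n/|C|$ times the probability that it lies on the boundary of one image. Summing over edges gives $\eta(r)\le|\partial C|/|C|$, so $g\le2\Gamma/n$. The upper bound is the preceding argument with every block using age $\delta r$. ∎

On vertex-transitive uniform networks, the radius-$r$ architecture of [1] is thus minimax optimal among all causal architectures, up to a factor depending only on the degree.

### 4.2 Three geometries

**Corollary 2 (Scaling laws).** *Consider uniform networks with $m(s)=s/T$ and $\varepsilon=\delta/T\le1/2$. The worst-case regret per node has the following order. Constants depend only on the dimension, degree, and expansion.*

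| Graph | $R^\star/n$ |
|---|---|
| Grid of side $L\ge4$, fixed dimension | $\min\{\varepsilon L,\sqrt\varepsilon\}$ |
| Complete binary tree | $\varepsilon\min\{\log n,\log(1/\varepsilon)\}$ |
| Bounded-degree expander | $\min\{1,\varepsilon\log n\}$ |

*On the grid, the lower bound already holds for binary states and actions.*

Appendix B gives the proof. On a large grid, the optimal order is reached at a radius of order $\sqrt{T/\delta}$. For the Gaussian decision with an exponential kernel in [1], the best radius grows only logarithmically with $T$. General decisions can need a much wider view.

### 4.3 When do snapshots fail?

**Proposition 3 (Mixed ages can be necessary).** *For each $0<\varepsilon\le1$, there is a three-agent network with $R^\star\le3\varepsilon$ and the following property. For some decision problem and independent environment, every rule in which each agent uses one synchronized snapshot of fixed age has regret at least $1/4$. This holds even if different agents use different ages.*

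*Proof.* Let $\tau(1,2)=0$ and $\tau(1,3)=\tau(2,3)=1$. Give term $\{1,2\}$ stake $1/\varepsilon$ and term $\{2,3\}$ stake 1. Let $m_i(s)=\varepsilon s$. The cut between $\{1,2\}$ and $\{3\}$ shows that $R^\star\le\Phi(\varnothing)\le3\varepsilon$.

Use the problem of Proposition 2 with $N=2$ and Poisson refreshes. If agent 2's snapshot has age less than 1, it contains no reading of node 3. Term $\{2,3\}$ then fails with probability at least $1/2$. If the age is at least 1, agent 2 is wrong about its own state with probability at least $(1-e^{-\varepsilon})/2\ge\varepsilon/4$. That error costs $1/\varepsilon$. ∎

## 5. Related Work

### 5.1 Teams with local or delayed information

Marschak and Radner [2] studied the choice between timely and complete information. Moeller and Krishnamachari [1] apply their quadratic decomposition to neighborhoods. Those formulas are exact for a specified decision and architecture. Theorem 1 instead treats the worst bounded decision and optimizes over all causal architectures.

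Rusmevichientong and Van Roy [5] and Gamarnik, Goldberg, and Weber [6] bound the loss from local information in static problems. Solving separately on small blocks is a standard method in local algorithms [7]. Hutchcroft, Rospuskova, and Tamuz [3] show that nearly efficient local coordination is possible exactly on amenable bounded-degree families, and Peretz and Kraizberg [8] give entropy bounds for that problem. Their game is played once, with a fixed communication radius and no global coordination device. Here the agents have shared randomness and old global information, and the obstacle is continuing change.

### 5.2 Age and consistency

Age of information measures staleness at a receiver [9]. Formula (1) measures differences in age within each interacting group. Deliberately delaying updates to keep replicas consistent is an established technique, known as local lag [10]. Halpern and Moses [11] explain why simultaneous action requires common knowledge. Our contribution is to choose the delays on an arbitrary network and to bound what any other rule can gain in the worst case.

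### 5.3 Stochastic cut problems

Expression (3) is a rent-or-buy objective. Adamczyk, Grandoni, Leonardi, and Włodarczyk [12] use such an objective for multicut with independent demands. They approximate the best fixed assignment of cuts within $O(\log n)$ in polynomial time. Grandoni et al. [13] compare fixed assignments with the optimum chosen after demands are revealed, and obtain polylogarithmic factors for set cover and multicut. Theorem 2 gives a constant for a comparison of the latter kind, on hypergraphs, when demands are balls in a common metric. It makes no claim about running time.

Several ingredients come from this literature. Buying a solution for a sample is the idea behind boosted sampling [14]. Lemma 2 adapts the correlated rounding of Kleinberg and Tardos [15]. Step 2 of Lemma 3 is standard ball growing [16], and Lemma 1 is the usual nesting of parametric minimum cuts [17].

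## 6. Discussion and Conclusions

**What the results show.** Within the model, worst-case regret has two sources: terms that the team gives up, and differences in age within the terms it keeps. Memory, randomization, and adaptive grouping improve on this account by at most a universal factor.

**Scope and limitations.** The law is a worst case over costs with given stakes, and a particular decision can be much easier. The general lower bound uses action sets that grow with the network. Unbounded Gaussian quadratic models and action-dependent states are not covered. We do not charge for bandwidth or computation, and finding the best $F$ or the minimizer $x^F$ may be hard. The constant 120 has not been optimized.

**Open extensions.** We do not know whether action sets of fixed size give the same order on every bounded-degree graph. Asymmetric latency also remains open, because Step 1 of Lemma 3 uses symmetry.

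**Design implication.** When stakes are comparable and degrees are bounded, partition the network and let each block act on one snapshot. When stakes differ widely, release each piece of news to a tightly coupled group only once the whole group can act on it.

## Appendix A. Concave change profiles

### A.1 Rounding the ages

Fix a source $k$, and write $m=m_k$ and $\varphi=\varphi_k^F$. If $m\equiv0$ or $\Delta=0$, its readings agree almost surely. Otherwise $m(s)>0$ for all $s>0$. For $p\in\mathbb Z$, put

$$
s_p=\max\{s\in[0,\Delta]:m(s)\le2^p\}.
$$

The *level* of a positive age $a$ is the least $p$ with $a\le s_p$. Replace the age by that $s_p$. Zero ages stay zero and have level $-\infty$. Rounding only increases ages, so the rule remains causal.

List the levels occurring in a term $e$ in increasing order. By (2), readings at consecutive listed levels $p'<p$ differ with probability at most $m(s_p)\le2^p$. For such a pair, $e$ has an unrounded age at most $s_{p-1}$ and another above it. Thus $e\in\partial U_k(s_{p-1})$. The expected stake outside $F$ on which readings of $k$ disagree is therefore at most

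$$
\sum_p2^p\varphi(s_{p-1})=\sum_p2^{p+1}\varphi(s_p).
$$

If $\varphi(s_p)>0$, then $s_p<\Delta$, and continuity gives $m(s_p)-m(s_{p-1})=2^{p-1}$. Since $\varphi$ is nonincreasing,

$$
2^{p+1}\varphi(s_p)\le4\int_{s_{p-1}}^{s_p}\varphi\,dm .
$$

Summing over $p$ and $k$ proves (5) with $\gamma=4$.

### A.2 Stationary refresh times

The function $\omega=1-e^{-m_i}$ is continuous, concave, nondecreasing, and bounded by 1, with $\omega(0)=0$. Its right derivative decreases to zero, so it equals $\pi((s,\infty))$ for a measure $\pi$ on $(0,\infty)$. Integration gives

$$
\omega(s)=\int\min\{s,y\}\,\pi(dy).
$$

The measure $y\,\pi(dy)$ has total mass $\omega(\infty)\le1$. Draw a period $\Pi$ from it, placing the remaining mass at infinity. Refresh with period $\Pi$ and a uniform phase. If $\Pi=\infty$, keep one uniform state forever. The process is stationary, and the time $A_i$ since the last refresh satisfies

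$$
\Pr(A_i\le s)=\mathbb E\min\{1,s/\Pi\}=\omega(s).
$$

## Appendix B. Proof of Corollary 2

By Theorem 3 it suffices to estimate $\Gamma/n$. For any partition, the objective divided by $n$ is an average, weighted by block size, of

$$
\frac{|\partial C|}{2|C|}+\varepsilon r, \tag{15}
$$

where $r$ is the hop diameter of block $C$. A lower bound on (15) for all blocks thus bounds $\Gamma/n$.

**Grid.** If $r\ge L-1$, then (15) is at least $\varepsilon(L-1)$. Otherwise each line in the first coordinate direction that meets $C$ contains at most $r+1$ of its nodes and at least one boundary edge. Then (15) is at least $1/(2r+2)+\varepsilon r=\Omega(\sqrt\varepsilon)$. For the upper bound, use the whole grid or cubes of side $\lceil\varepsilon^{-1/2}\rceil$.

**Tree.** The whole tree has diameter of order $\log n$. Any other block has a boundary edge and at most $3\cdot2^r$ nodes. For it, (15) is at least $2^{-r}/6+\varepsilon r=\Omega(\varepsilon\log(1/\varepsilon))$. For the upper bound, use the whole tree, or cut above each node whose height is a positive multiple of $H=\lceil\log_2(1/\varepsilon)\rceil$. The latter cuts $O(\varepsilon n)$ edges and leaves blocks of hop diameter at most $2H$.

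**Expander.** Suppose $|\partial C|\ge h|C|$ whenever $|C|\le n/2$. For such a block, (15) is at least $h/2$. A larger block has hop diameter $\Omega(\log n)$ because degrees are bounded. For the upper bound, use singletons or the whole graph, whose diameter is $O(\log n)$.

**Binary decisions on the grid.** Let states and actions lie in $\{\pm1\}$, with states redrawn uniformly and independently at Poisson rate $1/T$. On each line in the first coordinate direction, charge edge $\{i,i+1\}$ one unit if $x_ix_{i+1}\ne\theta_i$. Other edges cost nothing. The full-information cost is zero.

Put $r=\min\{\lfloor(L-1)/3\rfloor,\lfloor\varepsilon^{-1/2}\rfloor\}$, and choose $\Omega(n/r)$ edge-disjoint segments of $3r$ edges on these lines. A segment from $b$ to $b+3r$ costs zero only if

$$
u_bu_{b+3r}=\prod_{i=b}^{b+3r-1}\theta_i .
$$

The $r$ nodes $b+r,\dots,b+2r-1$ are at least $r$ hops from both ends. With probability $1-e^{-\varepsilon r^2}$, one of them was redrawn less than $\delta r$ ago. Given such refresh times, the product is uniform and independent of both endpoint actions. Each segment therefore has expected cost at least

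$$
\tfrac12\big(1-e^{-\varepsilon r^2}\big)\ge\tfrac14\,\varepsilon r^2 .
$$

The regret per node is $\Omega(\varepsilon r)=\Omega(\min\{\varepsilon L,\sqrt\varepsilon\})$. ∎
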